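\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Central Limit Theorem for Q-Value Estimates in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Zhu, Dong and Lam that Q-values estimated from one trajectory of a finite Markov decision process are strongly consistent and asymptotically normal, with a closed-form covariance. We give a short, self-contained proof under the original assumptions. It rests on two exact identities. The first writes the estimation error in terms of one sample average per state-action pair. The second, an identity of Wald's type, gives the limiting characteristic function of these averages. The proof does not differentiate the Bellman equation and does not invoke any other central limit theorem. It extends in a few lines to non-unique optimal actions and to adaptive exploration.
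\end{abstract}

\section{Introduction}

We consider a reinforcement learning (RL) agent who observes one trajectory of an unknown Markov decision process (MDP). She estimates the mean rewards and transition probabilities by sample averages, and then solves the Bellman equation of the fitted model. To judge how reliable the resulting Q-values are, she needs the distribution of their error. \citet{mannor2007} studied the bias and variance of such estimates for a fixed policy. \citet{zhu2024} treated the optimal Q-values. Their main result is a central limit theorem (CLT) with an explicit covariance, on which they base confidence regions and an exploration policy called Q-OCBA.

In this paper, we give a simpler proof of that theorem, based on two observations. First, the estimated model need not be shown to be asymptotically normal. Its noise enters through one scalar per observation, the reward plus the discounted optimal value of the next state. Once the sample is large, the error of the Q-values solves a linear system driven by the averages of this scalar, with no remainder. Second, the serial dependence of the data need not be estimated or removed. The product of the conditional characteristic functions along the trajectory depends only on the visit frequencies, and these converge. The CLT for the averages then follows from bounded convergence.

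We first relate our argument to the existing proofs for trajectory data, which pass through a CLT for the transition matrix. \citet{zhu2024} obtain a joint CLT for all estimated rewards and transition probabilities by quoting \citet{trevezas2009}. They then apply the implicit function theorem to the Bellman equation, compute three Jacobian blocks, and use the delta method. \citet{su2025} prove the CLT for the transition matrix under history-dependent policies, by extending the auxiliary sampling scheme of \citet{billingsley1961}. They transfer it to value functions with a resolvent identity, and they also treat the optimal policy. For a bootstrap version, \citet{su2026} use the martingale CLT and Hadamard differentiability. Our proof uses no CLT for the transition matrix, auxiliary sampling scheme, martingale CLT, implicit function theorem or delta method. The only fact about Markov chains that it needs is the convergence of the visit frequencies, which already underlies the statement of the theorem.

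On the dynamic programming side, the closest work is \citet{chen2026}, who study independent and identically distributed (i.i.d.) disturbances on compact spaces. They evaluate the empirical Bellman operator at the true value function and, for finite action sets, use the stability of the optimal action. We use both ideas. They linearize with the true transition operator, which leaves two remainders to control. We keep the empirical transition matrix, so there are none. This way of subtracting two Bellman equations is standard in finite-sample analysis \citep{azar2013,agarwal2020}. The same scalar noise also appears in the asymptotic analyses of \citet{shi2022} and \citet{li2023}.

On the probabilistic side, our tools are classical. Normalizing by conditional characteristic functions goes back to the fundamental identity of \citet{wald1944}, and it underlies the principle of conditioning \citep{jakubowski1986}. In general that method needs a stopping argument to keep the normalizer away from zero. Here there are only finitely many conditional laws, so no stopping is needed. Our strong law is Rajchman's argument along the squares \citep[Theorem 5.1.2]{chung2001}. Conclusions like that of our Lemma~\ref{lem:avg} are known in adaptive allocation \citep{melfi2000}. We claim none of these ingredients as new. Our contribution is to combine them into a complete proof of about one page.

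Section~\ref{sec:setup} sets up the model and the estimator. Section~\ref{sec:errors} states the theorem and its version for non-unique optimal actions. Section~\ref{sec:explore} turns to adaptive exploration, and Section~\ref{sec:con} concludes. The proofs are in the appendix. The entire proof of the main theorem consists of Appendices~\ref{app:lemma} and~\ref{app:main}.

\subsection{Notations}

We use ``$\Rightarrow$'' for convergence in distribution and ``a.s.'' for almost surely. The centered Gaussian law with covariance $\Sigma$, possibly singular, is $\mathcal N(0,\Sigma)$. Functions on finite sets are treated as column vectors, $e_x$ is the unit vector with index $x$, and $\diag(v)$ is the diagonal matrix with diagonal $v$. We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm or the modulus, and $\ii$ for the imaginary unit. A matrix is stochastic if each row is a probability vector. Such a matrix does not increase the maximum norm.

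\section{Problem Setup}\label{sec:setup}

The MDP has a finite state space $\mathcal S$ with $m_s$ elements, a finite action space $\mathcal A$ with $m_a$ elements, and a discount factor $\gamma\in[0,1)$. We write $x=(s,a)$ for a state-action pair and set $N=m_sm_a$. Using the pair $x$ produces a random reward $R(x)$ and a next state $S'(x)$ with law $P(\cdot|x)$. We view $P$ as an $N\times m_s$ stochastic matrix.

\begin{assumption}\label{as:reward}
For every pair $x$, the reward $R(x)$ is independent of $S'(x)$ and has finite mean $\mu_R(x)$ and finite variance $\sigma_R^2(x)$.
\end{assumption}

The Q-values $Q$ and the optimal value function $V^*$ form the unique solution of the Bellman equation
\begin{equation}\label{eq:bellman}
Q=\mu_R+\gamma PV^*,\qquad V^*(s)=\max_a Q(s,a).
\end{equation}

\begin{assumption}\label{as:unique}
In every state $s$, the function $Q(s,\cdot)$ has a single maximizer $a^*(s)$.
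\end{assumption}

Under Assumption~\ref{as:unique}, let $\pi^*$ be the policy that chooses $a^*(s)$ in state $s$. Let $\Pi$ be the $m_s\times N$ stochastic matrix given by $(\Pi q)(s)=q(s,a^*(s))$.

The data are $(x_t,r_t,s_{t+1})$ for $1\le t\le n$, where $x_t=(s_t,a_t)$ and the initial distribution is arbitrary. Let $\F_t=\sigma(x_1,r_1,\dots,x_{t-1},r_{t-1},x_t)$. That the data come from the MDP means that
\begin{equation}\label{eq:model}
\text{given $\F_t$, on the event $\{x_t=x\}$, the pair $(r_t,s_{t+1})$ has the law of $(R(x),S'(x))$.}
\end{equation}
The vector of visit frequencies is $\hat w_n=n^{-1}\sum_{t\le n}e_{x_t}$. We let $\hat\mu_{R,n}(x)$ be the average reward, and $\hat P_n(\cdot|x)$ the empirical law of the next state, over the visits to $x$ up to time $n$. If $x$ has not been visited, they are set to a fixed number and a fixed probability vector. The estimates $\hat Q_n$ and $\hat V_n^*$ form the unique solution of
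\begin{equation}\label{eq:emp}
\hat Q_n=\hat\mu_{R,n}+\gamma\hat P_n\hat V_n^*,\qquad \hat V_n^*(s)=\max_a\hat Q_n(s,a).
\end{equation}
Finally, $\Sigma_{P_x}=\diag(P(\cdot|x))-P(\cdot|x)P(\cdot|x)^T$ is the covariance matrix of $e_{S'(x)}$. In particular, $V^*(S'(x))$ has variance $(V^*)^T\Sigma_{P_x}V^*$.

\section{Asymptotic Estimation Errors}\label{sec:errors}

In this section, each action $a_t$ is drawn from $\pi(\cdot|s_t)$ for a fixed exploration policy $\pi$. Then $(x_t)$ is a Markov chain with transition matrix
\[
\tilde P^{\pi}(s',a'|s,a)=P(s'|s,a)\,\pi(a'|s').
\]
In this notation, $\tilde P^{\pi^*}=P\Pi$.

\begin{assumption}\label{as:irr}
The matrix $\tilde P^{\pi}$ is irreducible.
\end{assumption}

By the ergodic theorem \citep[Theorem 1.10.2]{norris1997}, the visit frequencies of a finite irreducible chain converge a.s.\ to its stationary distribution $w$, which is positive. This holds for any initial distribution and any period. Thus
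\begin{equation}\label{eq:freq}
\hat w_n\to w\quad\text{a.s.},\qquad w(x)>0\text{ for all }x.
\end{equation}

\subsection{Limit Theorem under Sufficient Exploration}

Define the $N\times N$ diagonal matrices $W$, $D_R$ and $D_Q$ by
\[
W(x,x)=w(x),\qquad D_R(x,x)=\sigma_R^2(x),\qquad D_Q(x,x)=(V^*)^T\Sigma_{P_x}V^*,
\]
and put $\Lambda=W^{-1}(D_R+\gamma^2D_Q)$. The following is Theorem 1 of \citet{zhu2024}.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:reward}, \ref{as:unique} and \ref{as:irr}, as $n\to\infty$ we have $\hat Q_n\to Q$ a.s.\ and
\[
\sqrt n(\hat Q_n-Q)\Rightarrow\mathcal N(0,\Sigma),
\]
where
\[
\Sigma=(I-\gamma\tilde P^{\pi^*})^{-1}\,W^{-1}(D_R+\gamma^2D_Q)\,\big((I-\gamma\tilde P^{\pi^*})^{-1}\big)^T.
\]
\end{theorem}

To see where $\Sigma$ comes from, consider the target $R(x)+\gamma V^*(S'(x))$. Its mean is $Q(x)$, its variance is the $x$-th diagonal entry of $D_R+\gamma^2D_Q$, and it is sampled about $nw(x)$ times. The next lemma shows that its averages at the different pairs behave like averages of independent samples of these sizes. This accounts for the middle factor $\Lambda$. The outer factors come from solving the linear system for the error.

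\begin{lemma}\label{lem:avg}
Suppose \eqref{eq:model} and \eqref{eq:freq} hold. Let $f$ be a measurable real function such that $f(R(x),S'(x))$ has mean $\mu_f(x)$ and finite variance $\sigma_f^2(x)$ for every $x$. Let $\bar f_n(x)$ be the average of $f(r_t,s_{t+1})$ over the times $t\le n$ with $x_t=x$, with an arbitrary value if there are none. Then
\[
\bar f_n\to\mu_f\quad\text{a.s.}\qquad\text{and}\qquad\sqrt n(\bar f_n-\mu_f)\Rightarrow\mathcal N\big(0,W^{-1}\diag(\sigma_f^2)\big).
\]
\end{lemma}

The limit for the optimal value function \citep[Corollary 1]{zhu2024} follows at once. Let $P^{\pi^*}=\Pi P$ be the state transition matrix under $\pi^*$.

\begin{corollary}\label{cor:V}
Under the assumptions of Theorem~\ref{thm:main}, $\sqrt n(\hat V_n^*-V^*)\Rightarrow\mathcal N(0,\Sigma_V)$, where
\[
\Sigma_V=(I-\gamma P^{\pi^*})^{-1}\,\Pi\Lambda\Pi^T\,\big((I-\gamma P^{\pi^*})^{-1}\big)^T.
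\]
\end{corollary}

\subsection{Non-Unique Optimal Actions}

We now drop Assumption~\ref{as:unique}. Let $\mathcal A^*(s)$ be the set of maximizers of $Q(s,\cdot)$, and replace $\Pi$ by the map
\[
(\Gamma q)(s)=\max_{a\in\mathcal A^*(s)}q(s,a).
\]
For $z\in\R^N$ and an $N\times m_s$ stochastic matrix $p$, the map $q\mapsto z+\gamma p\,\Gamma q$ is a contraction in the maximum norm. Denote its fixed point by $\Psi(z,p)$.

\begin{theorem}\label{thm:ties}
Under Assumptions \ref{as:reward} and \ref{as:irr}, $\hat Q_n\to Q$ a.s. Moreover, with $Z\sim\mathcal N(0,\Lambda)$,
\[
\sqrt n(\hat Q_n-Q)\Rightarrow\Psi(Z,P)\qquad\text{and}\qquad\sqrt n(\hat V_n^*-V^*)\Rightarrow\Gamma\Psi(Z,P).
\]
\end{theorem}

The limit $\Psi(Z,P)$ is the vector of Q-values of an MDP in which only optimal actions may be chosen and the mean rewards are $Z$. \citet[Theorem 2]{zhu2024} describe the limit for $\hat V_n^*$ through the optimal bases of a linear program. The fixed-point description appears in \citet[Theorem 2.7]{chen2026} for i.i.d.\ disturbances. We include the result because it needs only a small change to the proof of Theorem~\ref{thm:main}.

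\section{Adaptive Exploration Policies}\label{sec:explore}

Policies such as Q-OCBA are revised as data arrive, so that $(x_t)$ is no longer a Markov chain. Our proofs use the exploration policy only through \eqref{eq:freq}, and therefore also give the following.

\begin{corollary}\label{cor:adaptive}
Let the actions be chosen by any rule, possibly randomized and history-dependent, such that \eqref{eq:model} holds and \eqref{eq:freq} holds for a deterministic vector $w$. Then Theorems~\ref{thm:main} and~\ref{thm:ties} and Corollary~\ref{cor:V} remain true without Assumption~\ref{as:irr}.
\end{corollary}

In particular, the covariance formula applies to data collected by Q-OCBA whenever its visit frequencies converge to a positive deterministic allocation. That convergence is the subject of Theorem 4 of \citet{zhu2024}. \citet{su2025} obtain CLTs for history-dependent policies under conditions on return times and mixing.

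\section{Concluding Remarks}\label{sec:con}

We have derived the CLT for estimated Q-values from the difference of two Bellman equations and an identity for characteristic functions. The proof requires only finite reward variances. It allows periodic chains, arbitrary initial distributions and singular covariances.

The argument has two limitations. First, it uses the finiteness of the state and action spaces, both to separate optimal from suboptimal actions and to bound the normalizer in Wald's identity. Second, it gives no rate of convergence. A rate would depend on the gaps between optimal and suboptimal Q-values and on how fast the visit frequencies converge.

\appendix

\section{Proofs of the Results in Sections \ref{sec:errors} and \ref{sec:explore}}

Besides \eqref{eq:freq}, we use three standard facts about limits in distribution.
\begin{itemize}
\item A centered random variable with finite variance $\sigma^2$ has characteristic function $1-\sigma^2\theta^2/2+o(\theta^2)$ as $\theta\to0$.
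\item Pointwise convergence of characteristic functions to a characteristic function implies convergence in distribution (L\'evy).
\item If $Y_n\Rightarrow Y$, $A_n$ converges a.s.\ to a constant $A$, and $g$ is continuous, then $g(Y_n,A_n)\Rightarrow g(Y,A)$ (Slutsky). The limit is unaffected by changes on events whose probability tends to zero.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:avg}}\label{app:lemma}

Put
\[
y_t=f(r_t,s_{t+1})-\mu_f(x_t),\qquad M_n=\sum_{t\le n}y_te_{x_t}.
\]
By \eqref{eq:freq}, a.s.\ for all large $n$ every pair has been visited, and then $\bar f_n(x)-\mu_f(x)=M_n(x)/(n\hat w_n(x))$. By \eqref{eq:freq} and Slutsky's theorem, it suffices to show that
\[
M_n/n\to0\quad\text{a.s.}\qquad\text{and}\qquad M_n/\sqrt n\Rightarrow\mathcal N\big(0,W\diag(\sigma_f^2)\big).
\]

\emph{Almost sure convergence.} By \eqref{eq:model}, $\E[y_t|\F_t]=0$ and $\E y_t^2\le C^2$, where $C=\max_x\sigma_f(x)$. Hence the terms of $M_n$ are orthogonal and $\E|M_n|^2\le C^2n$. For $k^2\le n<(k+1)^2$, we have
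\[
|M_n|\le B_k:=|M_{k^2}|+\sum_{k^2<t<(k+1)^2}|y_t|.
\]
The sum has $2k$ terms, so $(\E B_k^2)^{1/2}\le3Ck$ by the triangle inequality. Thus $\sum_k(B_k/k^2)^2$ has finite expectation. It follows that $B_k/k^2\to0$ a.s., and so $M_n/n\to0$ a.s.

\emph{Convergence in distribution.} Fix $u\in\R^N$, and let $\varphi_x$ be the characteristic function of $f(R(x),S'(x))-\mu_f(x)$. By the expansion of $\varphi_x$ at zero, the principal logarithm below is defined for all large $n$, and
\[
c_n(x):=-n\log\varphi_x\big(u(x)/\sqrt n\big)\ \longrightarrow\ c(x):=\tfrac12u(x)^2\sigma_f^2(x).
\]
The variable $\exp\{\ii u(x_t)y_t/\sqrt n+c_n(x_t)/n\}$ is bounded and $\F_{t+1}$-measurable. By \eqref{eq:model} and the definition of $c_n$, its conditional mean given $\F_t$ is one. Multiplying over $t\le n$ and conditioning on $\F_n,\dots,\F_1$ in turn gives
\begin{equation}\label{eq:wald}
\E\exp\big\{\ii u^TM_n/\sqrt n+c_n^T\hat w_n\big\}=1.
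\end{equation}
Now $c_n^T\hat w_n\to c^Tw$ a.s., and $|c_n^T\hat w_n|\le\max_x|c_n(x)|$, which is a bounded sequence of constants. By \eqref{eq:wald} and bounded convergence,
\[
\Big|1-e^{c^Tw}\,\E e^{\ii u^TM_n/\sqrt n}\Big|\le\E\Big|e^{c_n^T\hat w_n}-e^{c^Tw}\Big|\longrightarrow0.
\]
So $\E e^{\ii u^TM_n/\sqrt n}\to e^{-c^Tw}=\exp\{-\tfrac12u^TW\diag(\sigma_f^2)u\}$, and L\'evy's theorem finishes the proof.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Put $\xi_n=\hat\mu_{R,n}+\gamma\hat P_nV^*-Q$. Take $f(r,s')=r+\gamma V^*(s')$ in Lemma~\ref{lem:avg}. Then $\bar f_n=\hat\mu_{R,n}+\gamma\hat P_nV^*$, $\mu_f=Q$ by \eqref{eq:bellman}, and $\diag(\sigma_f^2)=D_R+\gamma^2D_Q$ by Assumption~\ref{as:reward}. Applying the lemma to this $f$, and to the indicator of each next state, gives
\begin{equation}\label{eq:inputs}
\xi_n\to0\ \text{ a.s.},\qquad\sqrt n\,\xi_n\Rightarrow Z\sim\mathcal N(0,\Lambda),\qquad\hat P_n\to P\ \text{ a.s.}
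\end{equation}

By \eqref{eq:emp} and the definition of $\xi_n$,
\begin{equation}\label{eq:error}
\hat Q_n-Q=\xi_n+\gamma\hat P_n(\hat V_n^*-V^*).
\end{equation}
Since $\hat P_n$ is stochastic and $\|\hat V_n^*-V^*\|\le\|\hat Q_n-Q\|$, we get
\[
(1-\gamma)\|\hat Q_n-Q\|\le\|\xi_n\|\to0\quad\text{a.s.}
\]
This is the first claim.

By this convergence and Assumption~\ref{as:unique}, a.s.\ for all large $n$ the action $a^*(s)$ maximizes $\hat Q_n(s,\cdot)$ in each of the finitely many states $s$. For such $n$ we have $\hat V_n^*-V^*=\Pi(\hat Q_n-Q)$, and \eqref{eq:error} becomes
\[
\sqrt n(\hat Q_n-Q)=(I-\gamma\hat P_n\Pi)^{-1}\sqrt n\,\xi_n.
\]
The matrix $I-\gamma p\Pi$ is invertible for every stochastic $p$ because $\gamma<1$, and its inverse is continuous in $p$. By \eqref{eq:inputs} and Slutsky's theorem, the right side converges in distribution to $(I-\gamma P\Pi)^{-1}Z$. Since $P\Pi=\tilde P^{\pi^*}$, this vector has law $\mathcal N(0,\Sigma)$.\qed

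\subsection{Proof of Corollary \ref{cor:V}}

We have just shown that $\hat V_n^*-V^*=\Pi(\hat Q_n-Q)$ a.s.\ for all large $n$. The limit is therefore $\Pi(I-\gamma P\Pi)^{-1}Z=(I-\gamma\Pi P)^{-1}\Pi Z$, which has covariance $\Sigma_V$.\qed

\subsection{Proof of Theorem \ref{thm:ties}}

Assumption~\ref{as:unique} was not used to derive \eqref{eq:inputs}, \eqref{eq:error} or $\hat Q_n\to Q$. Hence, a.s.\ for all large $n$, every maximizer of $\hat Q_n(s,\cdot)$ lies in $\mathcal A^*(s)$ for every $s$. On that set $Q(s,\cdot)$ equals $V^*(s)$, so $\hat V_n^*-V^*=\Gamma(\hat Q_n-Q)$. As $\Gamma$ is positively homogeneous, \eqref{eq:error} becomes
\[
\sqrt n(\hat Q_n-Q)=\Psi(\sqrt n\,\xi_n,\hat P_n).
\]
If $q=\Psi(z,p)$ and $q'=\Psi(z',p')$, then $q'-q=z'-z+\gamma(p'-p)\Gamma q+\gamma p'(\Gamma q'-\Gamma q)$. Therefore
\[
(1-\gamma)\|q'-q\|\le\|z'-z\|+\gamma\|(p'-p)\Gamma q\|,
\]
and $\Psi$ is continuous. So is $\Gamma$, and both limits follow from \eqref{eq:inputs} and Slutsky's theorem.\qed

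\subsection{Proof of Corollary \ref{cor:adaptive}}

The proofs above use the data-generating process only through Lemma~\ref{lem:avg} and \eqref{eq:freq}. The hypotheses of the lemma are \eqref{eq:model} and \eqref{eq:freq}, which the corollary assumes.\qed

\end{document}
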